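# Understanding the Computational Limits of Graph-based Semi-Supervised Learning with Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based Semi-Supervised Learning (G-SSL) is often applied with very many classes, and with labels that are scarce or unreliable. We ask how many labels, and of what quality, an efficient algorithm then needs. The setting is the Partially-Labelled Stochastic Block Model (PLSBM) with $n$ nodes, $K=n^{\chi}$ classes, mean degree $d$, homophily $\theta$, and $m$ labels per class, each genuine with probability $\rho$. Between the percolation and Kesten–Stigum thresholds, the answer is governed by the single coefficient $K^\gamma(1+m\rho^\gamma)/n$, where $d\theta^\gamma=1$. When it is polynomially large, a polynomial-time algorithm attains the information-theoretically optimal accuracy, and polynomials of degree $O(\log n)$ correlate with the truth. When it is polynomially small, all polynomials of degree $n^{\Omega(1)}$ fail. Without labels, and for $\chi>1/2$, this places the threshold exactly at $\theta=d^{-\chi}$, which answers a question of Chin, Mossel, Sohn and Wein within the low-degree framework.

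## 1 Introduction

In product categorisation, entity resolution and similar tasks, the number of classes grows with the data, and trustworthy labels are expensive. G-SSL methods such as Label Propagation (LP) [Zhu *et al.*, 2003] compensate by passing labels along a homophilous graph. Building on [Yamaguchi and Hayashi, 2017], [Saha *et al.*, 2020] asked how graph structure, label volume and label quality together determine accuracy on PLSBM. They gave an information-theoretic failure condition for $K\ge2$. They also observed that algorithms fail outside it, and suggested that better algorithms would narrow the gap.

For many classes, the point at which efficient algorithms must stop has remained unknown. The difficult range is $d\theta^2<1<d\theta$, below the Kesten–Stigum bound. [Zhang *et al.*, 2014] predicted that enough labels trigger a jump in accuracy there. [Kanade *et al.*, 2016] proved that any fixed fraction of clean labels gives positive accuracy once $K$ is large, and left noisy labels open. [Lee, 2026] studies robust reconstruction on trees in the same range.

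Without labels, [Chin *et al.*, 2025] proved low-degree hardness in this range for $K\le n^{1/2-\Omega(1)}$. For $K=n^\chi$ with $\chi>1/2$, they gave an algorithm when $d\theta^{1/\chi}>C(\log d)^2$. Their Question 1.9 asks whether the transition lies near $\theta=d^{-\chi}$, and whether it is sharp. [Carpentier *et al.*, 2025] confirmed the location up to polylogarithmic factors in $n$, which does not determine it for constant $d$ and $\theta$.

This paper makes the following contributions (see Table 1):

- We identify one coefficient that combines structure, volume and quality. In it, a label of quality $\rho$ is worth $\rho^\gamma$ clean labels, and the exponent $\gamma$ is set by the graph (§3.2).
- We prove a non-asymptotic bound on all low-degree polynomials in the graph and the labels, local or not. It holds for every number of classes and every density (§4).
- We show that the bound is tight at constant degree, and give a polynomial-time algorithm above the threshold (§5).
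- We show that this algorithm, finished by a local LP step, is as accurate as any estimator (§6).

| Source | Labels | Efficient success | Low-degree failure | Optimal accuracy |
|---|---|---|---|---|
| Present work | any volume and quality | $\mathrm{MAC}\ge n^{\delta}$ | $\mathrm{MAC}\le n^{-\delta}$ | ☑ |
| [Kanade *et al.*, 2016] | clean, fixed fraction | $K$ a large constant | ☒ | ☒ |
| [Chin *et al.*, 2025] | none | $d\theta^{1/\chi}>C(\log d)^2$ | $\chi<1/2$ | ☒ |

Table 1: Results for constant $d,\theta$ with $d\theta^2<1<d\theta$. The coefficient MAC is defined in §3.2.

## 2 Background

### 2.1 Partially-Labelled Stochastic Block Model

**Definition 1** (PLSBM). Each node $i\in[n]$ receives an independent uniform class $x_i\in[K]$, where $K\ge2$. Given the classes, the following choices are independent.

1. Two nodes are joined by an edge with probability $p=\frac dn(1-\theta+K\theta)<1$ if their classes agree, and $\frac dn(1-\theta)$ otherwise. Here $0<\theta<1$.
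2. Each node is labelled with probability $\epsilon\in[0,1]$. With probability $\rho\in(0,1]$ the label is *genuine*, that is, a copy of $x_i$. Otherwise it is uniform on $[K]$.

The noise rate of [Saha *et al.*, 2020] is $\alpha=(1-\rho)(1-1/K)$. We write $m=\epsilon n/K$ for the mean number of labels per class.

To treat edges and labels alike, add $K$ *class vertices*, one of each class, and regard a label as a connection from its node to a class vertex. A *link* $e$ is a potential edge or a potential label, and $Y_e$ indicates its presence. Then
$$Q_e:=\mathbb E[Y_e\mid x]=w_e\big(1-\theta_e+K\theta_e\mathbf 1\{\text{the ends of }e\text{ agree}\}\big),\tag{1}$$
where $(w_e,\theta_e)$ equals $(d/n,\theta)$ for edges and $(\epsilon/K,\rho)$ for labels.

A *pattern* $\Gamma$ is a set of links with at most one label per node, and with no labels if $\epsilon=0$. We write $Y^\Gamma$, $Q^\Gamma$, $w^\Gamma$ and $\theta^\Gamma$ for products over its links.

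### 2.2 Low-Degree Polynomials

Let $T=\mathbf 1\{x_1=x_o\}-1/K$. In the *classification task*, $o$ is a class vertex. In the *clustering task*, $o$ is node 2. We call node 1 and $o$ the *terminals*.

**Definition 2** ([Schramm and Wein, 2022]). With $f$ ranging over polynomials in $Y$,
$$\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[fT]}{\sqrt{\mathbb E[f^2]\,\mathbb E[T^2]}}.$$

Vanishing correlation at degree $n^{\Omega(1)}$ is the standard evidence of hardness for block models. It is not an unconditional lower bound on all polynomial-time algorithms, and we claim none.

### 2.3 PLSBM as Percolation

We use the random-cluster representation of [Fortuin and Kasteleyn, 1972]. Given $\Gamma$, open each link $e$ independently with probability $\theta_e$, and let $\omega$ be the set of open links. Let $c(\omega)$ be its cycle rank, that is, links minus vertices plus components.

Set $W(\omega)=0$ if some open cluster contains two class vertices, and $W(\omega)=K^{c(\omega)}$ otherwise. Set $\tau(\omega)=1-1/K$ if the terminals share a cluster. Set $\tau(\omega)=-1/K$ if they lie in different clusters that both contain a class vertex, and $\tau(\omega)=0$ otherwise.

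**Lemma 1.** $\mathbb E[Y^\Gamma]=w^\Gamma\,\mathbb E[W(\omega)]$ *and* $\mathbb E[TY^\Gamma]=w^\Gamma\,\mathbb E[W(\omega)\tau(\omega)]$.

*Proof.* Expanding (1) gives
$$Q^\Gamma=w^\Gamma\,\mathbb E_\omega\big[K^{|\omega|}\mathbf 1\{x\text{ is constant on each cluster}\}\big].$$
A cluster with $i$ vertices is monochromatic with probability $K^{1-i}$, unless it contains two class vertices. Given that all clusters are monochromatic, those without a class vertex have independent uniform classes. □

The same expansion gives two further facts. First, given that a forest of edges is present, its classes arise by percolating and then colouring the clusters independently and uniformly. Second, if $\Gamma$ is a path whose inner vertices are nodes, then
$$\mathbb E[Y^\Gamma\mid\text{classes of the ends}]=w^\Gamma\big(1-\theta^\Gamma+K\theta^\Gamma\mathbf 1\{\text{the ends agree}\}\big).\tag{2}$$

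## 3 Preparation

Outside §4, we assume that $d$ and $\theta$ are fixed with $d\theta>1$, that $K=n^{\chi+o(1)}$ with $0<\chi<1$, and that $\epsilon\rho\to0$. Algorithms know the parameters.

With high probability, all class sizes are $(1+n^{-\Omega(1)})n/K$, where the error may have either sign. Also $p\to0$. Let $\mathcal T$ be a Poisson$(d)$ Galton–Watson tree whose edges are open with probability $\theta$ and whose clusters receive independent uniform classes.

Poisson approximation in a breadth-first search, as in [Mossel *et al.*, 2015], gives the *local limit*. The balls of fixed radius around finitely many nodes are within $o(1)$, in total variation, of independent copies of $\mathcal T$ cut at that radius. This also holds given the classes of the centres. Since $K\to\infty$, distinct clusters in a ball have distinct classes with high probability.

### 3.1 Accuracy and Its Benchmark

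The *accuracy* of an estimate $\hat x\in[K]^n$ is the fraction of correctly classified nodes, maximised over renamings of the classes. It cannot approach 100% at constant degree, so we need a benchmark.

For $t\le\infty$, let $U^t$ consist of the nodes of $\mathcal T$ that have open downward paths to depth $t$ through two different children. For finite $t$, include also all nodes of depth $t$. Let $U^t_r$ be the part of $U^t$ of depth at most $r$.

Give each edge between depths $i-1$ and $i$ the conductance $\theta^i/(1-\theta)$. Join the root to an extra vertex $\dagger$ with conductance 1. For a finite set $U$ and $w\in U$, let $h_U(w)$ be the probability that the random walk from the root first meets $U\cup\{\dagger\}$ at $w$. The walk runs on any finite truncation that contains $U$, and the choice does not matter. Thus $h_U(w)$ is the LP score that a seed at $w$ gives to the root. Define
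$$a^*=a^*(d,\theta)=\lim_{r\to\infty}\mathbb E\max_{w}h_{U_r^\infty}(w),$$
where an empty maximum is 0. We show in §6 that the limit exists. It is positive, because the root lies in $U^\infty$ with positive probability.

### 3.2 Outline of the Theoretical Results

Let $\gamma>1$ solve $d\theta^\gamma=1$. The range below the Kesten–Stigum bound is $\gamma<2$. Borrowing a name from [Saha *et al.*, 2020], define the *modified assortativity coefficient*
$$\mathrm{MAC}=\frac{K^\gamma}{n}\,\big(1+m\rho^\gamma\big).$$

**Theorem 1.** *Fix $\delta>0$.*

1. *If $d\theta^2<1$ and $\mathrm{MAC}\le n^{-\delta}$, then $\mathrm{Corr}_D^2=O(n^{-\delta/10})$ for both tasks and all $D\le n^{\delta/10}$.*
2. *If $\mathrm{MAC}\ge n^{\delta}$, then $\mathrm{Corr}_D=\Omega(1)$ for the clustering task, for some $D=O(\log n)$.*
3. *If $\mathrm{MAC}\ge n^{\delta}$, a polynomial-time algorithm has accuracy tending to $a^*$ in probability. If moreover $m\rho/\log n\to\infty$ and $K\rho\to\infty$, it needs no renaming.*
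4. *Whatever the value of MAC, no estimator has expected accuracy above $a^*+o(1)$.*

Part 1 is proved in §4, part 2 in §5, and parts 3 and 4 in §6.

**Discussion.** If $\chi\gamma<1$, the critical number of labels is $nK^{1-\gamma}\rho^{-\gamma}$, up to a factor $n^{o(1)}$. The summand 1 in MAC is the one clean seed per class that an algorithm can supply itself, by picking a node and giving its class a new name. The obstruction in part 1 is computational: for $d\theta>14$, exhaustive search has positive accuracy with no labels at all [Chin *et al.*, 2025, Theorem 1.7].

## 4 Failure of Low-Degree Recovery & Vanishing Accuracy

In this section all parameters of Definition 1 are arbitrary.

**Theorem 2.** *Let $s\in[1,2]$ satisfy $d\theta^s\le1-p$. For both tasks and every $D\ge1$,*
$$\mathrm{Corr}_D^2\le\frac{2^{28}D^9}{(1-\theta)^3}\cdot\frac{K^s}{n}\big(1+m\rho^s\big).$$

Bounding the correlation by a dual certificate that depends on the hidden classes is the method of [Sohn and Wein, 2025]. The recursion in Lemma 4 resembles the cumulant recursion of [Schramm and Wein, 2022]. The new steps are to build the certificate from posterior means, and to control it through the supermodularity of cycle rank.

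For a pattern $\Gamma$ with $E$ edges and $B$ labels, put
$$F(\Gamma)=\mathbb E[T\mid Y^\Gamma=1],\qquad \Delta(\Gamma)=\sum_{\Gamma'\subseteq\Gamma}(-1)^{|\Gamma\setminus\Gamma'|}F(\Gamma').$$

**Lemma 2.** *If $\epsilon<1$, then*
$$\mathbb E[T^2]\,\mathrm{Corr}_D^2\le\sum_{|\Gamma|\le D}\frac{\mathbb E[Y^\Gamma]\,\Delta(\Gamma)^2}{(1-p)^{E}(1-\epsilon)^{B}}.$$

*Proof.* Group the links into *slots*. Each potential edge is a slot, and the $K$ potential labels of a node form a slot. A slot holds at most one present link, and slots are independent given $x$.

For a link $e$, let $I$ indicate that its slot is empty, and let $\pi=\mathbb E[I\mid x]$. Put $\psi_e=Y_e-Q_eI/\pi$. For $e,e'$ in the same slot,
$$\mathbb E[\psi_e\mid x]=0,\qquad \mathbb E[\psi_eY_{e'}\mid x]=Q_e\mathbf 1\{e=e'\}.$$
Hence $\mathbb E[\psi^{\Gamma'}Y^\Gamma\mid x]=Q^\Gamma\mathbf 1\{\Gamma'\subseteq\Gamma\}$. Let $\Psi=\sum_{|\Gamma'|\le D}\Delta(\Gamma')\psi^{\Gamma'}$. For $|\Gamma|\le D$, Möbius inversion gives
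$$\mathbb E[\Psi Y^\Gamma]=\mathbb E[Y^\Gamma]\sum_{\Gamma'\subseteq\Gamma}\Delta(\Gamma')=\mathbb E[Y^\Gamma]F(\Gamma)=\mathbb E[TY^\Gamma].$$
These monomials span the polynomials of degree at most $D$. So every such polynomial satisfies $\mathbb E[fT]=\mathbb E[f\Psi]\le\|f\|_2\|\Psi\|_2$.

Given $x$, the Gram matrix of the $\psi_e$ in one slot is $\operatorname{diag}(Q)+QQ^{\top}/\pi$. The $Q_e$ in the slot sum to $1-\pi$, so by Cauchy–Schwarz this matrix is at most $\operatorname{diag}(Q)/\pi$ in the semidefinite order. Products $\psi^\Gamma$ over different sets of slots are orthogonal. Moreover $\pi\ge1-p$ for edges and $\pi=1-\epsilon$ for labels. Taking tensor products and averaging over $x$ bounds $\mathbb E[\Psi^2]$ by the stated sum. □

Let $V$ and $G$ count the non-terminal nodes and the non-terminal class vertices of $\Gamma$. Call $k=E+B-V$ its *excess*. A *segment* is a path, possibly closed, whose inner vertices are non-terminal nodes of degree two in $\Gamma$.

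**Lemma 3.** *Suppose $|\Gamma|\le D$ and $\Delta(\Gamma)\ne0$. Then every node of $\Gamma$ is joined to a terminal node by edges, $E\ge V$, $k\ge1$, and $\Gamma$ splits into at most $3k$ segments. Up to renaming non-terminal vertices, there are at most $(4D)^{3k}$ such patterns of excess $k$.*

*Proof.* We have $\Delta(\emptyset)=\mathbb E T=0$. Also $\Delta(\Gamma)=0$ if some link of $\Gamma$ never affects $F$ on sub-patterns of $\Gamma$. This happens in two cases.

- A non-terminal node has degree one. Averaging over its class replaces $Q_e$ by the constant $w_e$.
- A component formed by the edges contains no terminal node. Its edges and labels are then independent of $T$ and of the remaining links.

So neither case occurs. In particular $E\ge V$.

Now build $\Gamma$ from the terminals by adding *ears*. An ear starts with an unused link at a node already reached. It continues through new nodes, which is possible since they have degree at least two. It stops at a class vertex or at a node already reached, possibly on the same ear. This process uses every link.

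Each ear has one more link than it has new nodes, so there are exactly $k$ ears. An ear is described by its start, its length and its end, which may be a new class vertex. This gives at most $(D+2)D(D+3)\le(4D)^3$ choices. Cutting the ears at all their starting and ending nodes leaves at most $3k$ segments. □

**Lemma 4.** *For $\Gamma$ as in Lemma 3 and every $s\in[1,2]$,*
$$\mathbb E[Y^\Gamma]\,\Delta(\Gamma)^2\le\Big(\frac{64D^2}{1-\theta}\Big)^{3k}w^\Gamma\big(\theta^E\rho^BK^{k-G-1}\big)^s.$$

*Proof.* Let $\mathcal S$ be the set of segments, and let $J=|\mathcal S|\le\min(3k,D)$. We identify a set of segments with the union of its links. Let $\Omega$ be the random set of fully open segments. A partly open segment creates no cycle, and no connection among terminals and class vertices. Hence $W$ and $\tau$ depend only on $\Omega$.

For $S\subseteq\mathcal S$, put
$$Z(S)=\mathbb E\,W(\Omega\cap S),\qquad N(S)=\mathbb E\,(W\tau)(\Omega\cap S),\qquad R(S)=\Pr(S\subseteq\Omega)\,K^{c(S)}.$$
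By Lemma 1, $F(\Gamma')=N(S)/Z(S)$, where $S$ is the set of segments contained in $\Gamma'$. The signs of the proper subsets of one segment sum to $-1$. Therefore
$$\Delta(S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}F(A),$$
where sizes now count segments. In particular $|\Delta(\Gamma)|\le2^J$.

Take alternating sums in the identity $N(C)=Z(C)\sum_{A\subseteq C}\Delta(A)$. This gives
$$\sum_{C\subseteq S}(-1)^{|S\setminus C|}N(C)=\sum_{A\subseteq S}\Delta(A)\,Z[A,S],\tag{3}$$
where $Z[A,S]=\sum_{A\subseteq C\subseteq S}(-1)^{|S\setminus C|}Z(C)$. Note that $Z[S,S]=Z(S)$.

For a fixed $\Omega$, the alternating sum inside $Z[A,S]$ vanishes unless $S\setminus A\subseteq\Omega$. This event is independent of $\Omega\cap A$. Cycle rank is increasing and supermodular, so for $A\subseteq C\subseteq S$,
$$c(\Omega\cap C)-c(\Omega\cap A)\le c\big((\Omega\cap A)\cup(S\setminus A)\big)-c(\Omega\cap A)\le c(S)-c(A).$$
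Also, $W(\Omega\cap A)=0$ forces $W(\Omega\cap C)=0$. Hence $W(\Omega\cap C)\le K^{c(S)-c(A)}W(\Omega\cap A)$, and
$$|Z[A,S]|\le2^{|S\setminus A|}\,Z(A)\,R(S)/R(A).\tag{4}$$

Let $\bar\tau=1$ if $\Gamma$ connects the terminals, and $\bar\tau=1/K$ otherwise, so that $|\tau|\le\bar\tau$. By the same cancellation, the left side of (3) is at most $2^{|S|}R(S)\bar\tau$ in absolute value. Put $b(S)=Z(S)|\Delta(S)|/(R(S)\bar\tau)$. Then $b(\emptyset)=0$, and (3) and (4) give
$$b(S)\le2^{|S|}+\sum_{A\subsetneq S}2^{|S\setminus A|}\,b(A).$$
For $1\le i\le D$ we have $(4D)^{-i}+(1+\frac1{4D})^i-1\le\frac14+e^{1/4}-1<1$. So induction yields $b(S)\le(8D)^{|S|}$.

Counting both terminals as vertices, $\Gamma$ has one component if it connects them, and two otherwise. Its cycle rank is accordingly $k-G-1$ or $k-G$. In both cases $R(\mathcal S)\bar\tau=\theta^E\rho^BK^{k-G-1}$.

Finally, suppose that no segment containing an edge is fully open. This has probability at least $(1-\theta)^J$. Each node has at most one label, so no two class vertices are then connected. Thus $Z:=Z(\mathcal S)\ge(1-\theta)^J$. Combining the three bounds,
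$$Z\Delta(\Gamma)^2=\big(Z|\Delta(\Gamma)|\big)^s\,|\Delta(\Gamma)|^{2-s}\,Z^{1-s}\le\Big(\frac{64D^2}{1-\theta}\Big)^{J}\big(R(\mathcal S)\bar\tau\big)^s.$$
Since $\mathbb E[Y^\Gamma]=w^\Gamma Z$, the lemma follows. □

*Proof of Theorem 2.* Write $u=K^s/n$ and $\kappa=\epsilon\rho^sK^{s-1}=um\rho^s$.

Suppose first that $\epsilon\le1/2$. Each shape in Lemma 3 accounts for at most $n^VK^G$ patterns, and $\mathbb E[T^2]\ge1/(2K)$. Apart from the first factor in Lemma 4, its contribution to the bound on $\mathrm{Corr}_D^2$ is at most
$$2K\,n^VK^G\Big(\frac{d\theta^s}{(1-p)n}\Big)^E\Big(\frac{2\epsilon\rho^s}{K}\Big)^BK^{s(k-G-1)}\le2\,u^{E-V}(2\kappa)^BK^{(1-s)(G+1)}\le2\,(2u+2\kappa)^k.$$
Hence $\mathrm{Corr}_D^2\le2\sum_{k\ge1}\Xi^k$, where $\Xi=2^{25}D^9(1-\theta)^{-3}(u+\kappa)$. If $\Xi\le1/2$, this is at most $4\Xi$. Otherwise $\mathrm{Corr}_D^2\le1\le4\Xi$ anyway.

Now let $\epsilon>1/2$. If $\rho>1/2$, then $\kappa\ge1/8$ and the claim is trivial. Otherwise, start from the model with parameters $(\epsilon/2,2\rho)$. Give each unlabelled node a uniform label with probability $\epsilon/(2-\epsilon)$. This produces the model $(\epsilon,\rho)$. Averaging $f$ over the added labels preserves $\mathbb E[fT]$, and increases neither its degree nor its norm. The first case therefore applies, with $\kappa$ at most doubled. □

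*Proof of Theorem 1, part 1.* Choose $s$ with $d\theta^s=1-p$. Then $s=\gamma+O(p)$ lies in $[\gamma,2]$ for large $n$, and $K^{s-\gamma}\to1$. Theorem 2 gives $\mathrm{Corr}_D^2=O(D^9\,\mathrm{MAC})$. □

**Discussion.** The choice $s=2$ charges $K^2/n$ for each cycle, which is why second-moment bounds stop at $K\approx\sqrt n$. A posterior mean, however, cannot move by more than a constant. Lemma 4 uses this to charge a pattern of strength $R$ roughly $\min(R,R^2)$, which is at most $R^s$. Its losses are paid once per segment and not once per edge, so the constant in $d\theta^s\le1-p$ is exact.

**Corollary 1** (Vanishing accuracy). *Let $(f_c)_{c\in[K]}$ be scores for node 1, of degree at most $D$, with $\mathbb E\sum_cf_c^2\le1$. Every probability vector meets this normalisation. Then the mean score of the true class is at most $\mathrm{Corr}_D+K^{-1/2}$, where $\mathrm{Corr}_D$ refers to classification.*

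*Proof.* We have $\mathbb E[f_c\mathbf 1\{x_1=c\}]\le\|f_c\|_2(\mathrm{Corr}_DK^{-1/2}+K^{-1})$, and $\sum_c\|f_c\|_2\le\sqrt K$. □

## 5 Recovery of Cores & Constant Accuracy

Assume that $\mathrm{MAC}\ge n^\delta$. For large $n$, one of the following holds.

- **Case I:** $K^\gamma/n\ge n^{\delta/3}$. Put $(\nu,\mu)=(1/n,K/n)$. A *route* is a path of edges to a prescribed target node.
- **Case II:** $\epsilon\rho^\gamma K^{\gamma-1}\ge n^{\delta/3}$ and $m\rho\ge n^{\delta/3}$. Put $(\nu,\mu)=(\epsilon/K,\epsilon\rho)$. A *route* is a path of edges to any node labelled with a prescribed target class.

Fix the classes of a node $w$ and of the target. By (2), the expected number of routes from $w$ with $\ell$ edges is at most
$$\nu d^\ell+\mu(d\theta)^\ell\,\mathbf 1\{w\text{ has the class of the target}\}.\tag{5}$$
In both cases $\mu^\gamma/\nu^{\gamma-1}\ge n^{\delta/3}$. Since $d=(d\theta)^{\gamma/(\gamma-1)}$, there is $\delta_1>0$ such that
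$$\mu(d\theta)^L=O(\log n)\quad\Longrightarrow\quad\nu d^L\le n^{-\delta_1}.\tag{6}$$
Thus routes inside the correct class appear well before accidental ones. The lengths $L$ used below tend to infinity and are $O(\log n)$.

**Theorem 3.** *If $\mathrm{MAC}\ge n^\delta$, then $\mathrm{Corr}_D=\Omega(1)$ for the clustering task, for some $D=O(\log n)$.*

*Proof.* Let $L$ be minimal with $\mu(d\theta)^L\ge1$, and let $k$ be a large constant. We let $f$ count ordered tuples of routes with $L$ edges that are disjoint except at their terminal ends.

- In Case I, a tuple has $k$ routes from node 1 to node 2.
- In Case II, it has $k$ routes from each of nodes 1 and 2, all with the same target $c$, and we sum over $c$.

By (2), $\mathbb E[f\mathbf 1\{x_1=x_2\}]\ge(1-o(1))/K$. By (5) and (6), $\mathbb Ef=O(1/K)$ once $k\delta_1\ge1$. So $\mathbb E[fT]\ge(1-o(1))/K$, and it remains to show that $\mathbb E[f^2]=O(\mathbb Ef)$.

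Condition on the presence of one counted pattern $\Gamma$ and on the classes of its nodes. It suffices to show that the conditional mean of $f$ is $O(1)$. Disjoint routes are conditionally independent, so we bound the mean number of single routes.

A route alternates between stretches along $\Gamma$ and *bridges*, which are paths of new edges joining two nodes of $\Gamma$ through outside nodes. In Case II it may finish with a piece running from $\Gamma$ to a new label, which (5) bounds. The pattern $\Gamma$ contains $O(\log^2n)$ paths. So specifying each stretch, and the length of each bridge, costs a polylogarithmic factor. By (2), the mean number of bridges with given ends and $\ell$ edges is at most
$$d^\ell/n+(K/n)(d\theta)^\ell.\tag{7}$$

In Case I, (7) is $O(1)$ for $\ell\le L$, and $n^{-\Omega(1)}$ for $\ell\le L/2$. Routes with two or more bridges therefore contribute $o(1)$. There are $k$ routes with no bridge. A route with one bridge follows $\Gamma$ for $i$ steps at its start and $i'$ steps at its end. Such routes contribute at most
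$$k^2\sum_{i+i'<L}\big(n^{-\delta_1}+(d\theta)^{1-i-i'}\big)=O(1).$$
So the conditional mean of $f$ is $O(1)$.

In Case II, (7) is at most $\nu d^L/m+\mu(d\theta)^L/(m\rho)=O(n^{-\delta/3})$. A route without bridges is either one of the $2k$ routes of $\Gamma$, or leaves $\Gamma$ at a node $w$ after $i$ steps. By (5), the latter kind contributes at most $n^{-\delta_1}+(d\theta)^{1-i}\mathbf 1\{x_w=c\}$ for each $w$.

The mean number of routes with target $c$ is thus at most $n^{-\delta_2}+y_c$. Here $\sum_cy_c=O(1)$, and $\delta_2>0$ does not depend on $k$. For large $k$, the conditional mean of $f$ is at most $\sum_c(n^{-\delta_2}+y_c)^{2k}=O(1)$. □

We now turn routes into an algorithm. Let the *core* $\mathcal C_j$ be the set of midpoints of monochromatic paths with $2j$ edges. The idea that agreement along two branches identifies a class among many goes back to [Mossel, 2001] and [Kanade *et al.*, 2016].

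**Theorem 4.** *Let $\mathrm{MAC}\ge n^\delta$ and $\eta>0$. There are a constant $j$ and an algorithm that names some of the nodes, with the following guarantee for large $n$. After a renaming of the classes, the expected number of nodes that are wrongly named, or are unnamed members of $\mathcal C_j$, is at most $\eta n$.*

*The running time is polynomial, with an exponent independent of $\eta$. No renaming is needed if $m\rho/\log n\to\infty$ and $K\rho\to\infty$.*

*Proof.* Let $L$ be minimal with $\mu(d\theta)^L\ge\log n$, and fix an integer $k\ge2/\delta_1$. A *fork* at $v$ is a subtree of the graph, rooted at $v$, with two branches. Each branch has $k$ leaves, all at depth $j$.

In Case II, a *witness for $(v,c)$* is a fork at $v$ with a route from each leaf to the target $c$. In Case I, a *witness for $(u,v)$* consists of disjoint forks at $u$ and $v$, with routes that match their leaves, first branch to first and second to second. All routes have $L$ edges. They are disjoint from each other, and meet the forks only at their designated leaves.

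A witness is a union of $2k$ paths with at most $L+2j$ edges. Since $d^L\le1/\nu\le n$, the graph has $O(n^2)$ such paths in expectation. We abort if there are more than $n^3$. Otherwise all witnesses can be listed in time $n^{O(k)}$.

*False witnesses are rare.* The expected number of forks at a node, or of disjoint pairs of forks at two nodes, is $O(1)$. Their classes follow the percolation rule of §2.3. Given these classes, apply (5) to each route. If in some branch no leaf has the class of its target, the mean number of ways to add the routes is
$$O(n^{-k\delta_1}\log^{k}n)=O(K^{-2}\log^{2k}n).$$
Otherwise it is $O(\log^{2k}n)$, and each branch has a leaf that agrees with its target.

Suppose that these two leaves lie in different clusters of their fork. The two agreements then have probability $K^{-2}$. In Case I, the same holds if their two targets lie in different clusters. In the remaining situation, each fork has an open leaf-to-leaf path through its root, so the following event occurs:

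- $x_v=c$ and $v\in\mathcal C_j$, in Case II;
- $x_u=x_v$ and $u,v\in\mathcal C_j$, in Case I.

Call the pair *true* on this event. We have shown that
$$\Pr(\text{the pair has a witness but is not true})=O(K^{-2}\log^{2k}n).\tag{8}$$

*True pairs have witnesses.* Condition on $x_v=c$, or on $x_u=x_v$, respectively. We claim that the pair is true but has no witness with probability at most $\eta_j+o(1)$, where $\eta_j\to0$ as $j\to\infty$.

The class in question induces an Erdős–Rényi graph on about $n/K$ nodes, whose mean degree is within $n^{-\Omega(1)}$ of $d\theta$. Expose in it the ball of radius $j$ around $v$, and in Case I also around $u$. Fix a large $k'$. In a supercritical branching process, the probability that a generation is non-empty but smaller than $k'$ tends to zero with its depth. So, up to a small probability, a centre in $\mathcal C_j$ has two branches with at least $k'$ nodes at depth $j$.

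From $k'$ such nodes in each branch, grow breadth-first trees one after another, among unused nodes of the class. In Case II their depth is $L$. In Case I it is $\lfloor(L-1)/2\rfloor$ on the side of $u$ and $\lceil(L-1)/2\rceil$ on the side of $v$. The expected total size is
$$O\Big(\frac nK\cdot\frac{\log n}{m\rho}\Big)\text{ in Case II},\qquad O\Big(\sqrt{\tfrac nK\log n}\Big)\text{ in Case I}.$$
With high probability, the trees therefore use an $n^{-\Omega(1)}$ fraction of the class.

Until that fraction is exceeded, the trees dominate independent binomial branching processes of mean $d\theta-n^{-\Omega(1)}$. By the Paley–Zygmund inequality, generation $\ell=O(\log n)$ of such a process has at least $(d\theta)^\ell/3$ members with probability bounded below in terms of $d\theta$. For large $k'$, each branch thus has $k$ trees with last generations of this size, except with small probability.

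In Case II, each such generation contains a genuine label with probability at least $1-n^{-1/3}$. In Case I, the edges between last generations are unexposed. Two of them on opposite sides are joined with probability at least $1-\exp(-p(d\theta)^{L-1}/9)\ge1-n^{-1/9}$. Choosing $k'$ and then $j$ proves the claim.

*The algorithm.* In Case II, give $v$ a name $c$ for which $(v,c)$ has a witness, if there is one. Sum (8) over $c$ and apply the claim. The error probability at $v$ is at most $\eta_j+o(1)$, with no renaming.

In Case I, call the first $MK$ nodes *pivots*, where $M$ is a large constant. Assign $v$ to the first pivot $u$ for which $(u,v)$ has a witness. Let $u_c$ be the first pivot of class $c$ in $\mathcal C_j$. A non-pivot $v$ is assigned to $u_{x_v}$ if $v\in\mathcal C_j$, and is unassigned otherwise, unless one of three events occurs.

- Some pivot has a false witness with $v$. By (8), this has probability $o(1)$.
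- Some pivot forms a true pair with $v$ without a witness. This has probability at most $M\eta_j+o(1)$.
- The pivot $u_{x_v}$ does not exist. The class has asymptotically Poisson$(M)$ pivots. By the local limit, this event has probability at most $e^{-c_0M}+o(1)$, with $c_0>0$ independent of $j$.

Choose $M$ and then $j$ to make the total small. Keep the $K$ largest groups. They contain at least as many nodes as the groups of the $u_c$, so this at most doubles the error.

It remains to name the groups in Case I, where the labels have not yet been used. Give each group its most frequent label. Consider a group of size $S\ge\eta' n/K$ in which at least two thirds of the nodes have class $c$. It expects at least $\frac23\epsilon\rho S$ votes for $c$, and at most $\epsilon S(\rho/3+1/K)$ for any other class. Under the two extra conditions, Chernoff's bound shows that all such groups are named correctly with high probability. Smaller groups hold at most $\eta'n$ nodes. Less pure groups hold at most three times the number of wrongly assigned nodes. Taking $\eta'$ small finishes the proof. □

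## 6 Optimal Recovery & $100a^*\%$ Accuracy

We first compute the best guess on $\mathcal T$ when the clusters at depth $t$ are known. Let $\mathcal P$ consist of the tree up to depth $t$ and the partition of its depth-$t$ nodes into open clusters. It determines $U^t$. Call a node of $U^t$ *topmost* if it has no proper ancestor in $U^t$.

**Lemma 5.** *Given $\mathcal P$, the root lies in the cluster of a topmost node $w$ with probability $h_{U^t}(w)$. With the remaining probability, its cluster does not reach depth $t$.*

*Proof.* Every depth-$t$ node lies at or below exactly one topmost node. No block of the partition meets the subtrees of two topmost nodes, since their last common ancestor would then lie in $U^t$. Each topmost node is connected to depth $t$ within its own subtree. So, on the edges outside these subtrees, $\mathcal P$ says exactly that no two topmost nodes are connected.

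For a node $u$ in this upper tree, consider percolation below $u$ under the same condition. Let $o_u$ be the odds that $u$ is connected to a topmost node, with $o_u=\infty$ at topmost nodes. At most one child can supply the connection, so
$$o_u=\sum_{u'\text{ child of }u}\frac{\theta o_{u'}}{1+(1-\theta)o_{u'}}.$$
Each child supplies it with probability proportional to its term.

By the series and parallel laws, $\theta^{\operatorname{depth}(u)}o_u$ is the effective conductance from $u$ to the topmost nodes below it. Current divides among the children in the same proportions. At the root, a fraction $1/(1+o_{\rm root})$ of a unit current goes to $\dagger$. So the probability of connection to $w$ equals the current that reaches $w$, which is $h_{U^t}(w)$. □

Let $e_{r,t}$ be the total mass that $h_{U^t}$ puts on nodes deeper than $r$, where $r<t$. By Lemma 5, $\mathbb Ee_{r,t}$ is at most the probability that the root's cluster reaches depth $t$ through exactly one node of depth $r+1$. In a supercritical branching process that survives, the number of individuals with an infinite line of descent tends to infinity. Hence
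$$\lim_{r\to\infty}\limsup_{t\to\infty}\mathbb Ee_{r,t}=0.\tag{9}$$

Couple the walks that define $h_{U^t}$ and $h_{U^t_r}$ until the first one stops. This shows that the two differ by at most $e_{r,t}$ at every node. Also $U^t_r=U^\infty_r$ for all large $t$, almost surely. By (9), the limit defining $a^*$ exists, and
$$\lim_{t\to\infty}\mathbb E\max_wh_{U^t}(w)=a^*.\tag{10}$$

**Theorem 5.** *No estimator has expected accuracy above $a^*+o(1)$. If $\mathrm{MAC}\ge n^\delta$, a polynomial-time algorithm has accuracy tending to $a^*$ in probability. It needs no renaming under the extra conditions of Theorem 4.*

*Proof. Upper bound.* We first remove the renaming. Reveal the classes of $n'$ random nodes, where $K\log K\ll n'\ll n$, and choose the renaming that fits them best. By Hoeffding's inequality and a union bound over the $K!$ renamings, this loses $o(1)$ accuracy. It therefore suffices to bound the probability of guessing one class $x_v$.

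Fix $t$. Reveal also which labels are genuine, and all classes at distance at least $t$ from $v$. With high probability the ball of radius $t$ is a tree, and contains neither a genuine label nor one of the $n'$ nodes. Its size is bounded in probability.

In the posterior of the unrevealed classes, the absent edges at each unrevealed node contribute a factor $e^{-d+o(1)}$. This holds whatever its class, because class sizes are balanced and $p\to0$. The posterior is thus within a factor $1+o(1)$ of the posterior on the tree given the classes at depth $t$.

By the local limit we may now work on $\mathcal T$, where we also reveal $\mathcal P$. Distinct blocks have distinct classes with high probability. If the root's cluster misses depth $t$, its class can be guessed only with probability $1/K$. By Lemma 5, the success probability is at most $\mathbb E\max_wh_{U^t}(w)+o(1)$. Now apply (10).

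*Algorithm.* Choose $r$ large, then $t$ large, then $\eta$ small, and run the algorithm of Theorem 4. For each node $v$ whose ball of radius $t$ is a tree, proceed as follows.

1. Let $\widehat U$ be the set of nodes of depth at most $r$ that have two equally named descendants at depth $t$, through different children. Give each such node that name.
2. Output the name of the node $w$ that maximises $h_{\widehat U}(w)$.

Break ties at random, and guess arbitrarily if the rule does not apply.

Call a node *bad* if it is counted as an error in Theorem 4. For any $R$, the probability that a random $v$ is within distance $t$ of a bad node is at most
$$R\eta+\Pr(\text{the ball of radius }2t\text{ around }v\text{ has more than }R\text{ nodes}).$$
This is small for suitable $R$ and $\eta$.

Suppose that there is no bad node within distance $t$, and couple the ball of radius $t+j$ with $\mathcal T$. All names in the ball of radius $t$ are correct, so $\widehat U\subseteq U_r^t$. Conversely, take a node of $U_r^{t+j}$. Its two open paths cross depth $t$ at nodes of $\mathcal C_j$, and these are named. Hence
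$$U_r^\infty\subseteq U_r^{t+j}\subseteq\widehat U\subseteq U_r^t.$$
For large $t$, these sets coincide except with small probability.

So, outside a set of small expected size, the algorithm agrees with the ideal rule that outputs the true class of the maximiser of $h_{U_r^t}$. By Lemma 5, that rule succeeds with probability at least $\mathbb E\max_wh_{U^t}(w)-2\,\mathbb Ee_{r,t}$. By (9) and (10), this is arbitrarily close to $a^*$. Its success depends on a ball of fixed radius, and two such balls are asymptotically independent. Its accuracy therefore concentrates around its mean.

The exponent of the running time does not depend on $r$, $t$ or $\eta$. We may thus let $r,t\to\infty$ and $\eta\to0$ sufficiently slowly. The accuracy is then at least $a^*-o(1)$ with high probability. Together with the upper bound, this gives convergence in probability. □

This completes the proof of Theorem 1.

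**Corollary 2** (No labels). *Let $\epsilon=0$ and $K=n^{\chi+o(1)}$ with $1/2<\chi<1$. Fix $d>1$ and $\theta\in(0,1)$, and consider the clustering task.*

1. *If $\theta<d^{-\chi}$, then $\mathrm{Corr}_D=n^{-\Omega(1)}$ for some $D=n^{\Omega(1)}$.*
2. *If $\theta>d^{-\chi}$, then $\mathrm{Corr}_D=\Omega(1)$ for some $D=O(\log n)$, and a polynomial-time algorithm attains the optimal accuracy $a^*$.*

*Proof.* For part 1, apply Theorem 2 with $s\in[1,1/\chi)$ such that $d\theta^s<1$. In part 2 we have $d\theta>1$ and $\chi\gamma>1$, so Theorems 3 and 5 apply. □

**Discussion.** At the threshold, $d\theta=d^{1-\chi}>1$. So $a^*$ stays bounded away from zero as $\theta$ decreases to $d^{-\chi}$, and the transition is a jump. This answers both parts of Question 1.9 of [Chin *et al.*, 2025] within the low-degree framework.

## 7 Conclusion

With polynomially many classes and below the Kesten–Stigum bound, the coefficient $K^\gamma(1+m\rho^\gamma)/n$ separates two regimes of G-SSL on PLSBM. Above the threshold, a search for disjoint routes followed by a local LP step is as accurate as any estimator. Below it, polynomials of degree $n^{\Omega(1)}$ fail, even where exhaustive search succeeds. This is evidence that part of the gap between algorithmic and information-theoretic failure cannot be closed by better algorithms. The critical window $\mathrm{MAC}=n^{o(1)}$ is not treated here. It also remains to find a near-linear-time algorithm in this regime, and to match Theorem 2 with labels when the degree grows.
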